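\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}
\def\ee{{\rm e}}
\def\cR{{\mathcal R}}
\def\con{{\rm con}}
\def\TV{\|\P_{0,n}-\P_{1,n}\|_{\rm TV}}

\title{The Sharp Statistical Threshold for Motif Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A copy of a graph $H$, the motif, is planted at a random location in an
Erd\H{o}s--R\'enyi graph with $n$ vertices and constant edge probability $q$.
Javadi and Montanari found the sharp condition for detecting it when $H$ has
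$n^{o(1)}$ vertices, and left larger motifs open. For motifs of polynomial size
and logarithmic density, the best general bounds, due to Elimelech and Huleihel,
differ by a constant factor in the density, that is, by a power of $n$.

We determine the threshold for every motif. We define an explicit quantity
$n_*(H)$ from the number of edges and the common neighborhoods of $H$. Detection
is possible with vanishing error if $n_*(H)=\omega(n\log^5 n)$, and no test
has a nonvanishing advantage if $n_*(H)=o(n/\log^4 n)$. The characterization
extends, up to factors $n^{o(1)}$, to all edge probabilities with
$q(1-q)=n^{-o(1)}$.

The parameters used in earlier work cannot describe this threshold: two motifs
with the same degree sequence and the same maximum density can lie on opposite
sides of it.
\end{abstract}

\section{Introduction}\label{sec:intro}

Biological and social networks are often studied through their motifs, the
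subgraphs that occur in them more often than chance would explain \cite{Milo}.
Javadi and Montanari \cite{JM} formulated the search for a motif as a hypothesis
test between two laws $\P_{0,n}$, $\P_{1,n}$ on graphs with vertex set $[n]$. We
use their terminology.

\begin{definition}
The risk of a test $T$ is $\P_{0,n}(T=1)+\P_{1,n}(T=0)$. The two laws are
\emph{strongly distinguishable} if some sequence of tests has risk tending to
$0$. They are \emph{weakly distinguishable} if some sequence of tests has risk
with limit superior less than $1$.
\end{definition}

Let $q\in(0,1)$, and let $H_n$ be a deterministic graph with at most $n$ vertices
and at least one edge. Under $\P_{0,n}$, the edges of the observed graph $G$ are
present independently with probability $q$. Under $\P_{1,n}$, we draw such a
graph and an independent uniformly random injection $\varphi:V(H_n)\to[n]$, and
add all the edges of $\varphi(H_n)$. The test may depend on $H_n$ and $q$.

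The main result of \cite{JM} is stated in terms of the maximum density
$d(H)=\max_{F\subseteq H}e(F)/v(F)$. For fixed $q$, their Theorems 1 and 2 give
\begin{align}
\liminf_{n\to\infty}\frac{d(H_n)\log(1/q)}{\log n}>1
&\quad\Longrightarrow\quad\text{strongly distinguishable},\label{eq:JM1}\\
\limsup_{n\to\infty}\frac{d(H_n)\log(1/q)+\frac52\log v(H_n)}{\log n}<1
&\quad\Longrightarrow\quad\text{not weakly distinguishable}.\label{eq:JM2}
\end{align}
These match when $v(H_n)=n^{o(1)}$. Two questions are left open in \cite{JM}.
\begin{itemize}
\item What is the sharp condition for larger motifs?
\item What is it when $q$ depends on $n$?
\end{itemize}
We answer the first question for all motifs, and the second when
$q(1-q)=n^{-o(1)}$. Our results are as follows.
\begin{enumerate}
\item Section \ref{sec:stat} defines the \emph{critical size} $n_*(H)$ of a motif.
For fixed $q$, the transition occurs when $n_*(H_n)$ is within a
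polylogarithmic factor of $n$. There is no assumption on the size, degrees or
symmetries of the motif.
\item Theorem \ref{thm:upper} gives a test that reaches this threshold. It scans
over the possible positions of a subset of the motif, and compares the
neighborhoods of all other vertices in that subset with their null
distribution. It can succeed even when the null graph contains the motif with
high probability.
\item Theorem \ref{thm:lower} gives the matching lower bound, as a nonasymptotic
estimate of the $\chi^2$ divergence. For motifs of logarithmic density whose edge
count and maximum degree are polynomially too small to reveal them, the two theorems
locate the critical value of $q$ within a factor $1+O(\log\log n/\log n)$.
\item Appendix \ref{app:examples} computes the threshold for hypercubes and
unbalanced bicliques. It also exhibits two motifs with the same degree sequence
and maximum density but different threshold exponents.
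\end{enumerate}

\subsection{Related work}

The closest work is that of Elimelech and Huleihel \cite{EH}, which follows
\cite{Hul22} and also allows each planted edge to be present with probability
less than one. Write $\Delta$ for the maximum degree. For fixed $q$ and
$d(H_n)=o(\log v(H_n))$, their Theorem 1 places the transition at
$\max\{e(H_n),\Delta(H_n)^2\}=n^{1\pm\eps}$. For $d(H_n)=\Omega(\log v(H_n))$, it
rules out weak detection if $d(H_n)\le\underline C\log n$. It gives strong
detection if $d(H_n)\ge\overline C\log n$ or
$\max\{e(H_n),\Delta(H_n)^2\}\ge n^{1+\eps}$. The two constants agree in many
cases but not in general. Example \ref{ex:twins} shows that no criterion based on
$v,e,\Delta$ and $d$ alone can close this gap.

Particular motifs have been studied separately. Detection boundaries for dense
bipartite subgraphs are known up to constant or logarithmic factors in the
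signal strength \cite{RHS,CK}. For stars, the exact scaling window is known
\cite{NPW}, which is more precise than our result in that case. For general
motifs, constant-degree polynomial tests are analyzed in \cite{YZZ}, and the
different problem of recovering the planted copy is treated in
\cite{MNSSZ,LPRZ,Hul26}.

Our proofs use several known ideas. The expansion of the $\chi^2$ divergence over
subgraphs is standard, see \cite{YZZ,EH}. Chen and Li \cite{CL} also write it as a
sum over isomorphisms between subgraphs of the motif, in a sparse setting.
Lemma \ref{lem:rules} adapts the percolation argument for counting lattice animals
\cite{Kes}. Once the scanned subset is placed, our test faces a sparse mixture
problem of the kind studied in \cite{DJ,CW}, and the quantity $h$ in
\eqref{eq:h} plays the role of the squared Hellinger distance in \cite{CW}. The
edge count test and the search for a densest subgraph are from \cite{JM}.

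\subsection{Notations}

Graphs are finite and simple, $v(F)=|V(F)|$, $e(F)=|E(F)|$, and $F[Z]$ is the
subgraph induced by $Z$. The neighborhood of $u$ in the motif is $N(u)$. For a
set $C$ of vertices of the motif,
\[
\deg_C(u,v)=|N(u)\cap N(v)\cap C| .
\]
Sums over $u,v$ run over ordered pairs and include $u=v$. We write
$[n]=\{1,\dots,n\}$ and $(n)_s=n!/(n-s)!$. Logarithms are natural unless a base is
shown. Finally,
$\chi^2(\P_{1,n}\|\P_{0,n})=\E_{0,n}[({\rm d}\P_{1,n}/{\rm d}\P_{0,n})^2]-1$.
Recall that $\TV\le\frac12\sqrt{\chi^2}$ and that the optimal risk is $1-\TV$.

\section{Statistical limits for arbitrary motifs}\label{sec:stat}

The threshold depends on how the neighborhoods of the vertices of $H$ intersect.

\begin{definition}
The \emph{codegree weight} of $H$ at edge probability $q$ is
\begin{align}\label{eq:rho}
\rho(H)=\max_{\emptyset\ne C\subseteq V(H)}\ \frac1{|C|}
\sum_{\substack{u,v\in V(H)\\ \deg_C(u,v)\ge1}}
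q^{-\min\{\deg_C(u,v),\,d(H)\}} .
\end{align}
The \emph{critical size} of $H$ is $n_*(H)=\max\{e(H),\rho(H)\}$.
\end{definition}

Lemma \ref{lem:compare} shows that
\begin{align}\label{eq:sandwich}
\max\big\{\Delta(H)^2,\,q^{-d(H)}\big\}\ \le\ \rho(H)\ \le\ \Delta(H)^2\,q^{-d(H)} .
\end{align}
The two sides differ by a power of $n$ when $\Delta(H)$ and $q^{-d(H)}$ are both
powers of $n$.

In the two theorems below, $q$ may depend on $n$. The first is the sufficient
condition.

\begin{theorem}\label{thm:upper}
Let $\{H_n\}$ be any sequence of graphs with $e(H_n)\ge1$ and $v(H_n)\le n$. If
\begin{align}\label{eq:upper}
\lim_{n\to\infty}\ q^2(1-q)^6\,\frac{n_*(H_n)}{n\log^5n}=\infty ,
\end{align}
then $\P_{0,n}$ and $\P_{1,n}$ are strongly distinguishable.
\end{theorem}

\begin{remark}
Depending on the motif, the proof counts edges, searches for a densest subgraph
of $H_n$, or uses the neighborhood scan \eqref{eq:scan}. The last two tests are
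exhaustive searches, and we make no claim about efficient algorithms.
\end{remark}

The second theorem is the converse.

\begin{theorem}\label{thm:lower}
Let $\{H_n\}$ be as in Theorem \ref{thm:upper}, and set
$\theta_n=700\,\lceil d(H_n)\rceil^4\,n_*(H_n)/(q^3n)$. Whenever $\theta_n<1$,
\begin{align}\label{eq:chi}
\chi^2(\P_{1,n}\|\P_{0,n})\le\frac{\theta_n^2}{1-\theta_n}.
\end{align}
In particular $\TV\to0$, and the two laws are not weakly distinguishable, if
\begin{align}\label{eq:lower}
\lim_{n\to\infty}\ \frac{n_*(H_n)\log^4n}{q^3(1-q)^4\,n}=0 .
\end{align}
\end{theorem}

The following characterization is an immediate consequence.

\begin{corollary}\label{cor:sharp}
Let $q$ be fixed or, more generally, let $q(1-q)=n^{-o(1)}$. For every sequence
of motifs,
\[
\TV\longrightarrow
\begin{cases}
1&\text{if }\ \liminf_{n\to\infty}\log n_*(H_n)/\log n>1,\\
0&\text{if }\ \limsup_{n\to\infty}\log n_*(H_n)/\log n<1.
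\end{cases}
\]
\end{corollary}

By \eqref{eq:sandwich}, we have $q^{-d(H)}\le n_*(H)\le v(H)^2q^{-d(H)}$, so this
contains both \eqref{eq:JM1} and \eqref{eq:JM2}. Moreover, if
$e(H_n)\le n^{1-\eps}$, the term $\frac52\log v(H_n)$ in \eqref{eq:JM2} can be
replaced by $2\log\Delta(H_n)$. Example \ref{ex:biclique} shows that the constant
$2$ is optimal.

For motifs of logarithmic density, the result can also be read as a formula for
the critical edge probability.

\begin{corollary}\label{cor:q}
Suppose that $d(H_n)=\Theta(\log n)$ and
$\max\{e(H_n),\Delta(H_n)^2\}\le n^{1-\eps}$ for a fixed $\eps>0$. Then the
equation $\rho(H_n)=n$ has a unique solution $q=q_*(n)\in(0,1)$, and $q_*$ is
bounded away from $0$ and $1$. Put $\delta=6\log\log n/(\eps\log n)$. Then
$\TV\to1$ if $q\le q_*^{1+\delta}$, and $\TV\to0$ if $q\ge q_*^{1-\delta}$.
\end{corollary}

\begin{remark}
We have not optimized the powers of $\log n$. When $q$ or $1-q$ is polynomially
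small, both theorems remain valid but they no longer match.
\end{remark}

\appendix

\section{Examples: Statistical limits}\label{app:examples}

In these examples $q$ is fixed.

\begin{example}[Small degrees]
If $\Delta(H_n)=n^{o(1)}$ and $v(H_n)\le n^{1-\eps}$, then \eqref{eq:sandwich} and
Corollary \ref{cor:sharp} show that condition \eqref{eq:JM1} is sharp. For the
hypercube on $k$ vertices, $d=\frac12\log_2k$, so $q^{-d}=k^{1/\gamma}$ with
$\gamma=2/\log_2(1/q)$. It is detectable for $k\ge n^{\gamma+\eps}$ and
undetectable for $k\le n^{\min\{\gamma,1\}-\eps}$. The lower bound in \cite{JM} has
exponent $2\gamma/(2+5\gamma)$. At $q=1/16$ that exponent is $2/9$, while the
true one is $1/2$.
\end{example}

\begin{example}[Unbalanced bicliques]\label{ex:biclique}
Let $H_n=K_{a,m}$ with $m\ge a^2$. Then $d=am/(a+m)\in[a-1,a]$. Taking $C$ to be the
side of size $a$, and using \eqref{eq:sandwich}, we get
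\begin{align}\label{eq:biclique}
m^2q^{-(a-1)}/a\ \le\ \rho(K_{a,m})\ \le\ m^2q^{-a}.
\end{align}
Let $q^{-a}=n^{\alpha+o(1)}$ and $m=n^{\beta+o(1)}$, with $\alpha>0$ and
$0<\beta<1/2$. The detection boundary is then $\alpha+2\beta=1$.

If $\alpha+\beta<1$, a fixed set of $a$ vertices of the null graph has
$(1+o(1))nq^a\ge m$ common neighbors with high probability. So for
$1-2\beta<\alpha<1-\beta$ the motif is detectable although it appears under both
laws.
\end{example}

\begin{example}[Equal degree sequences]\label{ex:twins}
Keep $a,m,\alpha,\beta$ as above, with $m$ prime. Let $H'$ consist of $m$ disjoint
copies of $K_{a,m}$. Let $H''$ be the incidence graph between the points of
$\mathbb F_m^2$ and the lines in $a$ parallel classes. Both are bipartite, with
$am$ vertices of degree $m$ on one side and $m^2$ vertices of degree $a$ on the
other. Every subgraph $F$ of such a graph has $v(F)\ge e(F)(1/a+1/m)$, so both
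have $d=am/(a+m)$.

The bounds \eqref{eq:biclique} hold for $H'$ by the same argument. In $H''$,
distinct vertices have at most one common neighbor. Separating the terms $u\ne v$
and $u=v$ in \eqref{eq:rho} gives $\rho(H'')\le m^2/q+mq^{-d}$. Taking $C$ to be the
set of lines gives $\rho(H'')\ge mq^{-d}/a$. Since both graphs have $am^2$ edges,
\[
n_*(H')=n^{\alpha+2\beta+o(1)},\qquad
n_*(H'')=n^{\max\{2\beta,\,\alpha+\beta\}+o(1)} .
\]
For $\alpha=1/2$ and $\beta=1/3$, the total variation distance tends to $1$ for
$H'$ and to $0$ for $H''$.
\end{example}

\begin{example}[Just below $\sqrt n$]
The second assertion of \cite[Theorem 2]{JM} is that $d(H_n)=o(\log v(H_n))$ and
$v(H_n)=o(\sqrt n)$ rule out weak detection. This needs a stronger hypothesis.
The graph $K_{a,m}$ with $a=\lceil\sqrt{\log n}\,\rceil$ and
$m=\lfloor\sqrt n/\log n\rfloor$ satisfies both conditions, and it is strongly
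detectable by \eqref{eq:biclique} and Theorem \ref{thm:upper}. By Corollary
\ref{cor:sharp}, the assertion is correct when $v(H_n)\le n^{1/2-\eps}$.
\end{example}

\section{Proofs: Statistical limits}

Write $H=H_n$, drop the argument from $d,\Delta,\rho,n_*$, and set
\[
D=\lceil d\rceil\ge1,\qquad \lambda=(1-q)/q,\qquad k=v(H).
\]
Deleting isolated vertices of $H$ changes neither $\P_{1,n}$ nor $d,\Delta,\rho,n_*$.
We therefore assume that there are none, so that $k\le2e(H)$.

By Hakimi's theorem \cite{Hak}, a graph has an orientation with all out-degrees at
most the integer $D$ if and only if $e(F)\le Dv(F)$ for all its subgraphs $F$. Fix
such an orientation of $H$. We write $u\to w$ for an edge with tail $u$ and head
$w$, and $N^+(u)=\{w:u\to w\}$. For $T\subseteq V(H)$, let $a(T)$ be the number of
vertices $u$ with $T\subseteq N^+(u)$. Both proofs use an oriented version of
$\rho$:
\begin{align}\label{eq:kappa}
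\kappa=\max_{C\neq\emptyset}\frac1{|C|}\sum_{u,v\in V(H)}
\Big(q^{-|N^+(u)\cap N^+(v)\cap C|}-1\Big)
=\max_{C\ne\emptyset}\frac1{|C|}\sum_{\emptyset\ne T\subseteq C}\lambda^{|T|}a(T)^2 .
\end{align}
The two expressions agree because $1/q=1+\lambda$. Note that $\kappa>0$, and that
\begin{align}\label{eq:elem}
q^{-j}\le\frac{q^{-j}-1}{1-q}\qquad\text{for }j\ge1 .
\end{align}

\begin{lemma}\label{lem:compare}
The bounds \eqref{eq:sandwich} hold, and
\[
q\kappa\ \le\ \rho\ \le\ \frac{5D^2\kappa}{1-q}+2D^3q^{-d}.
\]
\end{lemma}

\begin{proof}
The sum in \eqref{eq:rho} has at most $|C|\Delta^2$ terms, so
$\rho\le\Delta^2q^{-d}$. Taking $C$ to be a single vertex of maximum degree gives
$\rho\ge\Delta^2$. A subgraph $F$ of density $d$ has minimum degree at least $d$,
since otherwise deleting a vertex would increase its density. Taking $C=V(F)$
and keeping the terms $u=v\in C$ gives $\rho\ge q^{-d}$.

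Next, $|N^+(u)\cap N^+(v)\cap C|\le\min\{\deg_C(u,v),d\}+1$, and the pairs with
$\deg_C(u,v)=0$ contribute nothing to \eqref{eq:kappa}. Hence $\kappa\le\rho/q$.

For the last inequality, fix $C$. We split the pairs $(u,v)$ in \eqref{eq:rho}
according to the nonempty set $J=N(u)\cap N(v)\cap C$.

(i) $J\subseteq N^+(u)\cap N^+(v)$. By \eqref{eq:elem}, these pairs contribute at
most $\kappa|C|/(1-q)$.

(ii) $J\subseteq N^+(u)$ and $J\not\subseteq N^+(v)$. Then $v$ lies in
$C^+=\bigcup_{c\in C}N^+(c)$, and $J=N^+(u)\cap C_v$ with $C_v=N(v)\cap C$. Fix $v$
and apply \eqref{eq:elem} and the diagonal terms of \eqref{eq:kappa} to the set
$C_v$. The sum over $u$ is then at most $\kappa|C_v|/(1-q)$. Counting edges by
their tails,
\[
\sum_{v\in C^+}|C_v|\le D|C|+D|C^+|\le2D^2|C| .
\]
This case and its mirror image together contribute at most $4D^2\kappa|C|/(1-q)$.

(iii) There are $c,c'\in J$ with $c\to u$ and $c'\to v$. Then either
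$u,v\in N^+(c')$, or $c\to u\to c'\to v$. There are at most $(D^2+D^3)|C|$ such
pairs, and each contributes at most $q^{-d}$.

Adding the three cases proves the bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We first describe the neighborhood scan. For a nonempty set $C\subseteq V(H)$, let
$B=V(H)\setminus C$, and let $T_u=N^+(u)\cap C$ for $u\in B$. For $x\subseteq C$ define
\[
\ell_u(x)=q^{-|T_u|}\,{\bf 1}\{T_u\subseteq x\},\qquad
Y(x)=\frac1n\sum_{u\in B}\big(\ell_u(x)-1\big),\qquad
g(x)=\min\{Y(x),1\}.
\]
These functions are nondecreasing in $x$. Also $Y\ge-1$, so $|g|\le1$ and
$g^2\le Yg$. Let $X$ contain each element of $C$ independently with probability
$q$. Functions written without an argument are evaluated at $X$. Put
\begin{align}\label{eq:h}
h(C)=\E[Yg]=\E\min\{Y^2,|Y|\}.
\end{align}
For every function $f$ we have $\E f(X\cup T_u)=\E[\ell_uf]$. Therefore
\begin{align}\label{eq:shift}
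n\,h(C)=\sum_{u\in B}\E\big[g(X\cup T_u)-g(X)\big].
\end{align}
For an injection $\psi:C\to[n]$ and a vertex $i\notin\psi(C)$, let $X_i^\psi$ be the
set of $c\in C$ such that $\psi(c)$ is adjacent to $i$ in $G$. The test rejects the
null hypothesis if
\begin{align}\label{eq:scan}
\max_\psi\ \sum_{i\in[n]\setminus\psi(C)}\big(g(X_i^\psi)-\E g\big)\ \ge\ \frac{n\,h(C)}2 .
\end{align}

\begin{lemma}\label{lem:scan}
If $n\,h(C)\ge22|C|\log n$, then the test \eqref{eq:scan} has risk at most
$1/n+1/\log n$.
\end{lemma}

\begin{proof}
Write $h=h(C)$. Under $\P_{0,n}$ and for fixed $\psi$, the summands are independent,
centered and bounded by $2$, and each has variance at most $\E g^2\le h$. By
Bernstein's inequality and a union bound, the test rejects with probability at
most
\[
n^{|C|}\exp\Big\{-\frac{(nh/2)^2}{2(nh+nh/3)}\Big\}
=n^{|C|}\ee^{-3nh/32}\le\frac1n .
\]

Under $\P_{1,n}$, condition on $\varphi$ and take $\psi=\varphi|_C$. Since $g$ is
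nondecreasing, the sum can only decrease if we plant just the edges
$\varphi(u)\varphi(c)$ with $u\in B$ and $c\in T_u$. In that graph the sets
$X_i^\psi$ are independent. They are distributed as $X\cup T_u$ if $i=\varphi(u)$,
and as $X$ otherwise. By \eqref{eq:shift}, the sum has mean $nh$. Its variance is
at most
\[
n\E g^2+\sum_{u\in B}\E[\ell_ug^2]\le n\E[(2+Y)g^2]\le3nh,
\]
where we used $g^2\le Yg$ and $Yg^2\le Yg$. By Chebyshev's inequality, the test
accepts with probability at most $12/(nh)\le1/\log n$.
\end{proof}

It remains to find a set with $h$ large. Define
\[
Q(C)=\sum_{u,v\in B}\big(q^{-|T_u\cap T_v|}-1\big)=n^2\,\E Y^2 .
\]
The next lemma gives two lower bounds on $h$. When the hypothesis of (b) fails
for a set $S$, we will apply (a) with $S$ in place of $C$.

\begin{lemma}\label{lem:h}
Let $C\subseteq V(H)$ be nonempty.
\begin{enumerate}[(a)]
\item We have
$\displaystyle n\,h(C)\ge\frac{1-q}3\sum_{u\in B:\,T_u\ne\emptyset}
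\min\Big\{\frac{q^{-|T_u|}}n,\frac12\Big\}$.
\item Let $R\ge1$. Suppose that $\sum_{w\in B}q^{-|T_w\cap S|}\le Rn$ for all
$S\subseteq C$ with $|S|\le2D$. Then
$\displaystyle n\,h(C)\ge\frac{(1-q)\,Q(C)}{5Rn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each difference in \eqref{eq:shift} is nonnegative. Let $T_u\ne\emptyset$. If
$T_u\not\subseteq X$, then $Y(X\cup T_u)\ge Y(X)+q^{-|T_u|}/n$. If also
$Y(X)\le1/2$, the difference is therefore at least $\min\{q^{-|T_u|}/n,1/2\}$.

The first event has probability at least $1-q$. The second has probability at
least $1/3$, by Markov's inequality applied to $Y+1$. Both events are decreasing.
Harris' inequality \cite{Har} states that decreasing events are positively
correlated under a product measure. So they hold together with probability at
least $(1-q)/3$.

(b) We may assume $Q(C)>0$. Direct computation gives
\[
\E[\ell_u\ell_v]=q^{-|T_u\cap T_v|}\ge1,\qquad
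\E[\ell_u\ell_v\ell_w]=q^{-|T_u\cap T_v|}\,q^{-|T_w\cap(T_u\cup T_v)|}.
\]
Expanding the product shows that
$\E[(\ell_u-1)(\ell_v-1)(\ell_w-1)]\le\E[\ell_u\ell_v\ell_w]$. By independence, the
left side vanishes unless two of the sets $T_u,T_v,T_w$ intersect. Using symmetry,
the hypothesis with $S=T_u\cup T_v$, and \eqref{eq:elem}, we get
\[
\E Y^3\le\frac3{n^3}\sum_{u,v\in B:\,T_u\cap T_v\ne\emptyset}
q^{-|T_u\cap T_v|}\,Rn\le\frac{3R}{1-q}\,\E Y^2 .
\]
Since $Y\ge-1$, we have $\max\{1,|Y|\}\le2+Y$. By the Cauchy--Schwarz inequality,
\[
h(C)\ge\E\frac{Y^2}{2+Y}\ge\frac{(\E Y^2)^2}{2\E Y^2+\E Y^3}
\ge\frac{(1-q)\,\E Y^2}{5R}.\qedhere
\]
\end{proof}

The sum $Q(C)$ omits the vertices of $C$ itself, which are counted in $\kappa$.
For an optimal set this loses little.

\begin{lemma}\label{lem:outside}
If $C$ attains the maximum in \eqref{eq:kappa}, then
$Q(C)\ge(\kappa/4-4Dq^{-D})\,|C|$.
\end{lemma}

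\begin{proof}
Sums over $T$ run over nonempty subsets of $C$. Write $a(T)=a_B(T)+a_C(T)$,
counting the vertices of $B$ and of $C$ separately. Then
$Q(C)=\sum_T\lambda^{|T|}a_B(T)^2$, so
\[
\kappa|C|\le2Q(C)+2\sum_T\lambda^{|T|}a_C(T)^2 .
\]
Let $C'$ be the set of vertices of $C$ with more than $4D$ in-neighbors in $C$.
Since $e(H[C])\le D|C|$, we have $|C'|\le|C|/4$. By \eqref{eq:kappa}, the sets
$T\subseteq C'$ contribute at most $\kappa|C|/4$ to the last sum. Every other $T$
has $a_C(T)\le4D$, so these sets contribute at most
$4D\sum_T\lambda^{|T|}a_C(T)\le4Dq^{-D}|C|$. Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For each large $n$, one of three cases holds. In each we give a test with risk
$O(1/\log n)$.

\emph{Case 1: $n_*=e(H)$.} By \eqref{eq:upper}, $(1-q)e(H)\ge n\log n$. The means of
$e(G)$ under the two laws differ by $(1-q)e(H)$, and both variances are at most
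$n^2$. By Chebyshev's inequality, comparing $e(G)$ with the midpoint of the means
has risk $O(1/\log^2n)$.

\emph{Case 2: $q^{-d}\ge n/q$.} Let $F\subseteq H$ have density $d$, so that
$v(F)\ge2d$. Reject if $G$ contains a copy of $F$. This always happens under
$\P_{1,n}$. Under $\P_{0,n}$ it has probability at most
$(nq^d)^{v(F)}\le q^{2d}\le n^{-2}$.

\emph{Case 3: $n_*=\rho$ and $q^{-d}<n/q$.} Since $\log(1/q)\ge1-q$, we have
\begin{align}\label{eq:D}
q^{-D}\le\frac n{q^2},\qquad D\le\frac{2\log n}{1-q}.
\end{align}
Set
\[
\Lambda=\frac{Dn\log^2n}{q^2(1-q)^2},\qquad R=\frac{300D\log n}{q^2(1-q)} .
\]
Then $Dq^{-D}\le\Lambda$. By Lemma \ref{lem:compare} and \eqref{eq:D},
\[
\frac{5\kappa}{\Lambda}+2\ \ge\ \frac{(1-q)\rho}{D^2\Lambda}\ \ge\
\frac{q^2(1-q)^6\,n_*}{8n\log^5n}.
\]
So \eqref{eq:upper} gives $\kappa\ge10^6\Lambda$ for large $n$. Let $C$ attain the
maximum in \eqref{eq:kappa}. By Lemma \ref{lem:outside}, $Q(C)\ge\kappa|C|/8$.

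If $C$ and $R$ satisfy the hypothesis of Lemma \ref{lem:h}(b), then
\[
n\,h(C)\ge\frac{(1-q)\kappa|C|}{40Rn}
=\frac{\kappa}{12000\,\Lambda}\,|C|\log n\ge22|C|\log n ,
\]
and Lemma \ref{lem:scan} applies to $C$.

Otherwise there is a set $S\subseteq C$ with $|S|\le2D$ and
$\sum_{w\notin C}q^{-j_w}>Rn$, where $j_w=|N^+(w)\cap S|$. The terms with $j_w=0$
add up to at most $n$, and in particular $S\ne\emptyset$. By \eqref{eq:D},
$q^{-j_w}/n\le q^{-2}$, and hence
$\min\{q^{-j_w}/n,1/2\}\ge(q^2/2)\,q^{-j_w}/n$. Lemma \ref{lem:h}(a), applied to $S$,
gives
\[
n\,h(S)\ge\frac{q^2(1-q)}6\,(R-1)\ge44D\log n\ge22|S|\log n .
\]
So Lemma \ref{lem:scan} applies to $S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The $\chi^2$ divergence is a weighted count of the subgraphs shared by two
independent copies of $H$. We will build such a subgraph one vertex at a time, in
both copies at once, at a cost of about $n_*$ per vertex. The order of
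construction comes from the following decomposition.

\begin{definition}\label{def:cluster}
A \emph{cluster decomposition} of an oriented graph $F$ is an ordered partition of
$V(F)$ into sets called clusters, together with a rooted spanning tree of $F[Z]$
for each cluster $Z$, such that:
\begin{enumerate}[(i)]
\item every edge between two clusters points to the earlier one;
\item every tree edge points from parent to child;
\item every cluster $Z$ is either \emph{anchored}, meaning that its root has a
neighbor in an earlier cluster, or \emph{free}, meaning that $|Z|\ge2$ and no
vertex of $Z$ has a neighbor in an earlier cluster.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cluster}
Every oriented graph without isolated vertices has a cluster decomposition.
\end{lemma}

\begin{proof}
List the strongly connected components so that every edge between two of them
points to the earlier one. A sink, that is, a vertex of out-degree zero, is a
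component by itself and has an in-neighbor. Remove each sink from the list and
add it to the earliest component that contains one of its in-neighbors. The
resulting sets are the clusters, and they satisfy (i).

Within a cluster, every vertex can be reached by a directed path from any
non-sink. So any non-sink is the root of a spanning tree satisfying (ii). If some
edge leaves the cluster, take its tail as the root; the cluster is then anchored.
Otherwise take any non-sink. Its out-neighbors lie in the cluster, which
therefore has at least two vertices and is free.
\end{proof}

An \emph{overlap} is a pair $(F,\sigma)$, where $F$ is a nonempty subgraph of $H$
without isolated vertices, and $\sigma:V(F)\to V(H)$ is an injection that maps
edges of $F$ to edges of $H$. The graph $F$ then has two orientations: the one
inherited from $H$, and the one pulled back from $H$ by $\sigma$. We call the
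overlap \emph{aligned} if these two orientations have a common cluster
decomposition. Let
\[
W_s=\sum_{(F,\sigma)\text{ aligned},\ v(F)=s}\lambda^{e(F)} .
\]
The next lemma shows that it is enough to count aligned overlaps.

\begin{lemma}\label{lem:align}
$\displaystyle\chi^2(\P_{1,n}\|\P_{0,n})\le\sum_{s\ge2}\Big(\frac{6\ee D^2}n\Big)^sW_s$.
\end{lemma}

\begin{proof}
Let $\varphi,\varphi'$ be independent uniform injections of $V(H)$ into $[n]$. The
likelihood ratio at $G$ is $q^{-e(H)}\P_\varphi(\varphi(H)\subseteq G)$. Its second
moment under $\P_{0,n}$ is $\E(1+\lambda)^{e(\varphi(H)\cap\varphi'(H))}$. Expanding
the power gives
\begin{align}\label{eq:expand}
\chi^2(\P_{1,n}\|\P_{0,n})=\sum_F\lambda^{e(F)}\,\P\big(F\subseteq\varphi(H)\big)^2,
\end{align}
where $F$ runs over the nonempty subgraphs without isolated vertices of the
complete graph on $[n]$.

Fix such an $F$ with a nonzero term, and let $s=v(F)$. Then $e(F)\le Ds$. For each
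orientation of $F$ with out-degrees at most $D$, fix a cluster decomposition by
Lemma \ref{lem:cluster}. The \emph{type} of the orientation records, for every
vertex, its out-degree and either its parent or the fact that it is a root. By
the AM--GM inequality, the number of types is at most
\[
(D+1)^s\prod_{i\in V(F)}(\deg_F(i)+1)\le(D+1)^s(2D+1)^s\le(6D^2)^s .
\]

If two orientations have the same type, then the decomposition of the first is
also a decomposition of the second. Indeed, (ii) holds because the parents agree,
and (iii) does not involve the orientation. Property (i) says that no edge leaves
any union $P$ of an initial segment of the clusters. The number of edges leaving
$P$ is the sum of the out-degrees over $P$ minus $e(F[P])$, and this is the same
in both orientations.

When $F\subseteq\varphi(H)$, the graph $F$ inherits an orientation from $H$, and
hence a type. By the Cauchy--Schwarz inequality over types,
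\[
\P\big(F\subseteq\varphi(H)\big)^2\le(6D^2)^s\,
\P\big(F\subseteq\varphi(H)\cap\varphi'(H),\text{ with the same type in both}\big).
\]
On the last event, $\varphi^{-1}(F)$ and the map
$\sigma=(\varphi')^{-1}\circ\varphi$ on its vertices form an aligned overlap. Given
$\varphi,\varphi'$, different graphs $F$ give different overlaps. For a fixed
overlap on $s$ vertices, the identity $\varphi'\circ\sigma=\varphi$ holds on its
vertices with probability $1/(n)_s$. Finally,
$(n)_s\ge(n!)^{s/n}\ge(n/\ee)^s$. Substituting in \eqref{eq:expand} proves the lemma.
\end{proof}

To bound $W_s$, we must avoid counting an overlap once for each order in which it
can be built. The next lemma does this. Let $\Omega$ be a finite set, and consider
a finite family of \emph{rules}. Each rule $r$ has a \emph{premise}, which is a
subset of $\Omega$, a \emph{conclusion}, which is an element of $\Omega$, and a
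weight $w(r)>0$. A set $\cR$ of rules is a \emph{derivation} if it can be listed so
that each premise consists of conclusions of earlier rules. Let $\con(\cR)$ be
its set of conclusions, and let $w(\cR)=\prod_{r\in\cR}w(r)$. Let $A(\cR)$ be the
sum of the weights of all rules in the family whose premise is contained in
$\con(\cR)$.

\begin{lemma}\label{lem:rules}
Summing over all derivations, $\sum_\cR w(\cR)\,\ee^{-A(\cR)}\le1$.
\end{lemma}

\begin{proof}
Declare each rule $r$ open, independently, with probability $w(r)/(1+w(r))$. Let
$E_\cR$ be the event that the open rules with premise contained in $\con(\cR)$ are
exactly those of $\cR$. Since $1+w\le\ee^w$, this event has probability at least
$w(\cR)\ee^{-A(\cR)}$.

Call a subset of $\Omega$ closed if it contains the conclusion of every open rule
whose premise it contains. On $E_\cR$, the set $\con(\cR)$ is closed. By induction
along the list, it is contained in every closed set. So the open rules determine
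$\con(\cR)$, and then $\cR$. The events $E_\cR$ are therefore disjoint.
\end{proof}

\begin{lemma}\label{lem:W}
Let $M=2D^2q^{-3}n_*$. Then $W_s\le(\ee^3M)^s$ for all $s\ge2$.
\end{lemma}

\begin{proof}
Take $\Omega=V(H)\times V(H)$ and the following rules. Rules of different kinds are
regarded as distinct.
\begin{center}
\begin{tabular}{lllll}
kind & premise & conclusion & condition & weight\\ \hline
seed & $\emptyset$ & $(u,v)$ & none & $k^{-2}$\\
child & $\{(u,v)\}$ & $(u',v')$ & $u\to u'$ and $v\to v'$ & $D^{-2}$\\
anchor & $S$ & $(u,v)$ & $\emptyset\ne S\subseteq N^+(u)\times N^+(v)$ &
$\lambda^{|S|}/\kappa$
\end{tabular}
\end{center}

\emph{Encoding an overlap.} For each aligned overlap $(F,\sigma)$ on $s$ vertices,
fix a common cluster decomposition. For each $u\in V(F)$, choose one rule with
conclusion $(u,\sigma(u))$, as follows.
\begin{itemize}
\item If $u$ is the root of a free cluster, take the seed rule.
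\item If $u$ has parent $p$, take the child rule with premise $\{(p,\sigma(p))\}$.
\item If $u$ is the root of an anchored cluster, take the anchor rule whose
premise consists of the pairs $(t,\sigma(t))$, where $t$ runs over the
$F$-neighbors of $u$ in earlier clusters.
\end{itemize}
These rules exist because (i) and (ii) of Definition \ref{def:cluster} hold in both
orientations. Listing the clusters in order, and parents before children, shows
that the chosen rules form a derivation $\cR$.

\emph{Bounding $A(\cR)$.} Let $U=V(F)$. The seed rules have total weight $1$. The
child rules with premise in $\con(\cR)$ have total weight at most $s$. The anchor
rules with premise in $\con(\cR)$ have total weight
\[
\frac1\kappa\sum_{\emptyset\ne T\subseteq U}\lambda^{|T|}a(T)\,a(\sigma(T))\le s .
\]
Here we used the Cauchy--Schwarz inequality, the injectivity of $\sigma$, and
\eqref{eq:kappa} for the sets $U$ and $\sigma(U)$. Thus $A(\cR)\le3s$. By Lemma
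\ref{lem:rules}, the derivations that arise from aligned overlaps on $s$ vertices
satisfy
\begin{align}\label{eq:total}
\sum_\cR w(\cR)\le\ee^{3s}.
\end{align}

\emph{Overlaps with a given derivation.} The derivation $\cR$ determines $V(F)$ and
$\sigma$. It also determines the clusters as sets, their roots, which clusters are
anchored, and the edges of $F$ from anchored roots to earlier clusters. Classify
the remaining edges of $F$ by the cluster $Z$ that contains their tail, in the
orientation inherited from $H$.
\begin{itemize}
\item If $Z$ is anchored, such an edge has a non-root tail, or goes from the root
to another vertex of $Z$. At most $(D+1)(|Z|-1)$ edges of $H$ are of this form.
\item If $Z$ is free, such an edge lies in $H[Z]$. This graph has at most
$D(|Z|-2)+2|Z|$ edges, since we can bound two of its out-degrees by $|Z|$ and the
others by $D$.
\end{itemize}
Each of these edges of $H$ is either present or absent in $F$, which gives a factor
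$1+\lambda=1/q$. So the sum of $\lambda^{e(F)}$ over the overlaps encoded by $\cR$ is
at most
\[
w(\cR)\prod_{Z\text{ anchored}}\kappa\,\big(D^2q^{-D-1}\big)^{|Z|-1}
\prod_{Z\text{ free}}\big(Dkq^{-2}\big)^2\big(D^2q^{-D-2}\big)^{|Z|-2}.
\]
By Lemma \ref{lem:compare}, $\kappa\le n_*/q$ and $q^{-D}\le n_*/q$. Also $k\le2n_*$.
Hence each cluster contributes at most $M^{|Z|}$, and the display is at most
$w(\cR)M^s$. Summing over $\cR$ with \eqref{eq:total} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $12\ee^4<700$, Lemmas \ref{lem:align} and \ref{lem:W} give
\[
\chi^2(\P_{1,n}\|\P_{0,n})\le\sum_{s\ge2}\Big(\frac{12\,\ee^4D^4n_*}{q^3n}\Big)^s
\le\frac{\theta_n^2}{1-\theta_n}.
\]
Under \eqref{eq:lower}, we have $q^{-d}\le n_*\le n$ for large $n$. Therefore
$D\le2\log n/(1-q)$, and $\theta_n\to0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:q}}

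For $b\ge0$, let $f(b)$ be the value of $\log\rho(H)$ at $q=\ee^{-b}$. By
\eqref{eq:rho}, $f$ is a finite maximum of functions of the form
$\log\sum_i\ee^{bc_i}$ with all $c_i>0$. So it is continuous, convex and strictly
increasing. By \eqref{eq:sandwich},
\[
bd\le f(b)\le(1-\eps)\log n+bd .
\]
Hence $f(b_*)=\log n$ has a unique solution, and
$\eps\log n/d\le b_*\le\log n/d$. Thus $q_*=\ee^{-b_*}$ is bounded away from $0$ and
$1$.

Since $f(b_*)-f(0)\ge\eps\log n$, convexity gives, for large $n$,
\[
f\big((1+\delta)b_*\big)\ge\log n+6\log\log n,\qquad
f\big((1-\delta)b_*\big)\le\log n-6\log\log n .
\]
Theorem \ref{thm:upper} therefore applies at $q=q_*^{1+\delta}$. Since
$e(H)\le n^{1-\eps}$, Theorem \ref{thm:lower} applies at $q=q_*^{1-\delta}$.

Finally, $\TV$ is nonincreasing in $q$, because adding independent random edges
maps both laws to the corresponding laws with a larger $q$. This extends the two
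conclusions to all $q\le q_*^{1+\delta}$ and all $q\ge q_*^{1-\delta}$,
respectively. \qed

\end{document}
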